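# Minimax rates for the cycle submaximum distribution of Markov chains with a known minorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the distribution G of the maximum of f(X) over a regeneration cycle. Here X is a positive Harris chain with a known one-step minorization on a set S, and its unknown transition density is bounded above and below on S². Bertail, Clémençon and Tressou bounded the uniform error of a plug-in estimator of G in terms of the error made on that density. Under their hypotheses, we sharpen this bound and make it decrease along the tail. We then let S be a cube of ℝᵈ with bounded mean return times, and let the density be s-Hölder on S² in its second argument, with s known. For every p ∈ [1/n, 1], a single new estimator has error of order

$$\sqrt{p/n}+p^2(n^2p)^{-s/(2s+d)}$$

uniformly over the levels u with 1 − G(u) ≤ p. In particular, it is √n-consistent when s ≥ d/2. For a uniform minorizing measure and functions f such as a coordinate, we prove a matching lower bound for every such p. Consequences for the Hill estimator are also derived.

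**Keywords and phrases:** Harris chain, Nummelin splitting, cycle submaximum, minimax rate, Hill estimator.

**AMS Subject Classification:** 62G32, 62M05, 62C20.

## 1 Introduction

In [3], Bertail, Clémençon and Tressou based extreme value inference for a Harris chain X on the distribution G of the maximum of f(X) over a regeneration cycle. This distribution governs the sample maximum, as shown by Rootzén [14]. Since the cycles are hidden, they are approximated with an estimator π̂ₙ of the transition density, following [2]. The main theorem of [3], Theorem 2 there, states that the resulting empirical distribution function satisfies

$$\sup_u|\hat G_n(u)-G(u)|=O_{\mathbb P}\big(\mathcal R_n^{1/2}\vee\sqrt{\log\log n/n}\big),\tag{1}$$

where 𝓡ₙ is the mean squared uniform error of π̂ₙ on the small set.

This bound has two weaknesses. For s-Hölder densities on ℝᵈ × ℝᵈ, the typical order of $\mathcal R_n^{1/2}$ is $n^{-s/(2s+2d)}$ up to logarithms, so the parametric rate is never reached. Moreover, the bound does not improve as u moves into the tail, which leads to restrictive conditions and to subsampling in the applications of [3].

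The approach was extended to confidence intervals for the tail and extremal indexes in [4]. Recent guarantees for approximate splitting [6] are still expressed through 𝓡ₙ, while the tail empirical process theory of [8] concerns the stationary law rather than G. We know of no earlier improvement of (1) and of no lower bound for this problem.

We address both weaknesses. Write Ḡ = 1 − G and

$$\|\psi\|_{(p)}=\sup\{|\psi(u)|:\bar G(u)\le p\},\qquad r_n(p)=\sqrt{p/n}+p^2(n^2p)^{-s/(2s+d)}.$$

Under the hypotheses of [3], Theorem 2 below bounds $\|\hat G_n-G\|_{(p)}$ by $\sqrt{p/n}+p\mathcal R_n^{1/2}$. Our main results, Theorems 3 and 4, concern a Hölder class of chains on ℝᵈ with a known minorization on a cube. They show that rₙ(p) is attainable, and that it is the minimax rate when the minorizing measure is uniform and f satisfies a mild nondegeneracy condition. No logarithm is lost. For d = s = 1, the uniform rate improves from about $n^{-1/4}$ to $n^{-1/2}$.

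Several ideas are borrowed. Our starting identity is a form of the classical regenerative ratio formula for mean hitting times, see [7]. Inverse density weighting along a Markov path appears in [1]. Bias correction by undersmoothed projections computed on separate subsamples, and lower bounds by correlated random signs, come from semiparametric theory [9, 12, 13], where the exponent of rₙ(1) is familiar. The contribution here is the reduction of the hidden-cycle problem to a functional of this kind, the lag-by-lag correction that exploits the rarity of exceedances, and the resulting sharp dependence on p.

Section 2 sets out the framework. Section 3 gives the identity and the refined form of (1). The new estimator, the lower bound and the application to Hill's method are in Section 4. Proofs are collected in Section 5.

## 2 On splitting a Harris chain

Let X = (Xᵢ)ᵢ≥₀ be a positive Harris recurrent chain on a countably generated space E. It has initial law ν and kernel Π(x,dy) = π(x,y)λ(dy). We observe X₀, …, Xₙ and fix a measurable f: E → ℝ. An accessible set S, a number δ ∈ (0,1) and a probability Φ(dy) = φ(y)λ(dy) on S are known. As in [3], we assume throughout:

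**A.** For some Λ < ∞ and all x, y ∈ S, we have φ(y) ≥ 1/Λ and δφ(y) ≤ π(x,y) ≤ Λ.

### 2.1 True and approximate cycles

**Regeneration.** Let σ₁ < σ₂ < … be the times i ≥ 1 at which both Xᵢ₋₁ and Xᵢ lie in S. *Boundary j* is the gap between times σⱼ − 1 and σⱼ. Let (Uⱼ) be i.i.d. uniform variables independent of X. Nummelin's splitting [10] amounts to cutting the path at boundary j when

$$U_j\le\beta_j:=\delta\phi(X_{\sigma_j})/\pi(X_{\sigma_j-1},X_{\sigma_j}).$$

Given the past, a cut follows time i with probability δ𝕀{Xᵢ ∈ S}. After a cut, the chain restarts independently from Φ.

Let ζ₀ be the maximum of f(X) before the first cut. Let ζ₁, ζ₂, … be its maxima over the subsequent cycles, which are i.i.d. with distribution function G. With lₙ the number of cuts in the observed path, set $N_n(u)=\sum_{j=1}^{l_n-1}\mathbb I\{\zeta_j>u\}$. We have lₙ/n → 1/α almost surely, where α is the mean cycle length.

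**Plug-in approximation.** Let π̂ₙ be computed from the same path and satisfy, again as in [3]:

**B.** π̂ₙ(x,y) ≥ δφ(y) on S², and $\sup_n\sup_{S^2}\hat\pi_n<\infty$ almost surely.

Replacing π by π̂ₙ, with the same Uⱼ, defines $\hat\beta_j,\hat\zeta_j,\hat l_n$ and $\hat N_n$. The estimator of [3] is $\hat G_n=1-\hat N_n/(\hat l_n-1)$. Put

$$\mathcal R_n=\mathbb E\sup_{S^2}|\hat\pi_n-\pi|^2,\qquad e_n=\min(1,\mathcal R_n^{1/2}).$$

### 2.2 Observable segments

Cutting at every boundary produces the *segments* $W_j=(X_{\sigma_j},\dots,X_{\sigma_{j+1}-1})$. Write Zⱼ for the first state of Wⱼ and Mⱼ for the maximum of f over Wⱼ. Each cycle is a union of segments. A segment contains more than k visits to S with probability at most ρᵏ, where ρ = 1 − δ.

Let Ψ be the law of $(X_0,\dots,X_{\sigma_1-1})$ when X₀ ∼ Φ, and set κ = Λ²/δ. Given σⱼ and the path up to time σⱼ − 1, ending at x, the state Zⱼ has density π(x,·)/Π(x,S) on S. This density lies between δφ and κφ. Hence (Wⱼ) is a Markov chain whose kernel satisfies

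$$\delta\Psi\le K(w,\cdot)\le\kappa\Psi,\tag{2}$$

and the law of W₁ obeys the same bounds.

Likewise, (Zⱼ) is a Markov chain with kernel δΦ ≤ Q(y,·) ≤ κΦ. Its stationary density g is a mixture of the densities π(x,·)/Π(x,S). Applying Doeblin's contraction for l − 1 steps and then the upper bound on Q gives, as an inequality between measures,

$$|Q^l(y,\cdot)-g\lambda|\le\kappa\rho^{l-1}\Phi,\qquad l\ge1.\tag{3}$$

## 3 Preliminary results

**Visits before an exceedance.** Let V(u) be the number of times i ≥ 0 such that Xᵢ ∈ S and $\max_{0\le k\le i}f(X_k)\le u$. Let Vⱼ(u) be the same count for the path started at σⱼ. For y ∈ S define

$$h_u(y)=\mathbb E_yV(u),\qquad A(u)=\int h_u\,d\Phi,\qquad\bar G_y(u)=\mathbb P_y(\zeta_0>u).$$

Finally, let F̄(u) be the probability of {Mⱼ > u} when (Wⱼ) is stationary.

**Proposition 1.** *If Ḡ(u) > 0, then*

$$h_u(y)=\frac{1-\bar G_y(u)}{\delta\bar G(u)},\qquad\frac1{\bar G(u)}=1+\delta A(u).\tag{4}$$

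*For every u,*

$$\Psi(M>u)\le\bar G(u),\qquad\delta\bar G(u)\le\bar F(u)\le\kappa\bar G(u).\tag{5}$$

Thus G is determined by the mean of an observable count, under the initial law Φ.

**The plug-in estimator in the tail.** Let Lₙ be the number of visits to S at times 0, …, n − 1. Besides Ĝₙ, consider the renormalized estimator $\hat G_n^*=1-\hat N_n/(\delta L_n)$.

**Theorem 2.** *Under A and B, for any sequence p = pₙ ∈ [1/n, 1],*

$$\|\hat N_n-N_n\|_{(p)}=O_{\mathbb P}(1+np^2e_n),\tag{6}$$

$$\|\hat G_n-G\|_{(p)}=O_{\mathbb P}\big(\sqrt{p/n}+p\,e_n\big),\qquad\|\hat G^*_n-G\|_{(p)}=O_{\mathbb P}\big(\sqrt{p/n}+p^2e_n\big).\tag{7}$$

For p = 1 this gives (1) without the iterated logarithm. For $p\le n^{-1/3}$, the estimator $\hat G_n^*$ has the rate $\sqrt{p/n}$ of the true cycles, even if π̂ₙ is inconsistent.

**Remark 1** (On the bias of the plug-in method). If π̂ₙ = (1 + e)π with e > 0, the method is an exact splitting with constant δ/(1 + e). By (4), its cycle maxima have tail Ḡ + eGḠ/(1 + eḠ). The term peₙ in (7) therefore reflects an actual bias of Ĝₙ.

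**Remark 2** (On the sample maximum). Suppose Ḡ(uₙ) = O(1/n) and 𝓡_N → 0. By (7), n(Ĝ_N − G)(uₙ) → 0 in probability as soon as N/n → ∞. Proposition 3 of [3] needs N ≫ n² for this step.

## 4 Optimal estimation and tail inference

In §4.1 and §4.2 we take E = ℝᵈ, λ the Lebesgue measure and S = [0,1]ᵈ. Let τ_S = inf{i ≥ 1 : Xᵢ ∈ S}. For s > 0, let 𝒫(s,Λ) be the class of chains satisfying A and

$$\sup_{x\in S}\|\pi(x,\cdot)\|_{C^s(S)}\le\Lambda,\qquad\mathbb E_\nu\tau_S\le\Lambda,\qquad\sup_{x\in S}\mathbb E_x\tau_S\le\Lambda,$$

where $\|\cdot\|_{C^s}$ is the usual Hölder norm. No smoothness is required in x or outside S².

### 4.1 A segment-based estimator

By (4), it suffices to estimate A(u). This is the stationary mean of w(Zⱼ)Vⱼ(u), where w = φ/g. Let m be the largest power of 2 with σ₅ₘ₊₁ ≤ n. If there is no such m ≥ 64, set G̃ₙ ≡ 1.

**Weights.** Let P_J(y,z) be the kernel of the orthogonal projection of L²(S) onto the functions that are polynomials of degree at most ⌊s⌋ on each dyadic cube of side $2^{-J}$. It vanishes unless y and z lie in the same cube, and

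$$|P_J|\le C2^{dJ},\qquad\|P_Jg-g\|_\infty\le C2^{-sJ}\|g\|_{C^s}.$$

With $J_*=\lceil\log_2m/(2s+d)\rceil$, define

$$\hat g=\max\Big(\delta\phi,\ \frac1m\sum_{j=1}^mP_{J_*}(\cdot,Z_j)\Big),\qquad\hat g_J=\frac1m\sum_{j=m+1}^{2m}P_J(\cdot,Z_j),\qquad\hat w_J=\phi\Big(\frac2{\hat g}-\frac{\hat g_J}{\hat g^2}\Big).$$

**Correction by lags.** Let I = ⌈(log₂ m)/d⌉. For J ≥ I and l ≥ 0, put $J_l=\max(I,J-\lfloor\sqrt l\rfloor)$. Writing ⟨·⟩ for the average over 2m < j ≤ 3m, set

$$\hat A_J=\langle V_j\rangle\big(1-\langle\hat w_I(Z_j)\rangle\big)+\langle\hat w_I(Z_j)V_j\rangle+\sum_{0\le l<(J-I)^2}\big\langle(\hat w_{J_l}-\hat w_I)(Z_j)\,(V_{j+l}-V_{j+l+1})\big\rangle.\tag{8}$$

At a level with Ḡ(u) = q, the counts have L² norm of order 1/q, but their increments have L² norm $O(q^{-1/2})$. This is why the noisy fine-scale weights are applied only to increments. The resolution can decrease with the lag because the influence of Zⱼ fades geometrically.

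**Choice of resolution.** Let

$$\bar F_m(u)=\frac1m\sum_{j=4m+1}^{5m}\mathbb I\{M_j>u\},\qquad J(q)=\max\Big(I,\Big\lceil\frac{\log_2(m^2q)}{2s+d}\Big\rceil\Big).$$

If F̄ₘ(u) = 0, set G̃ₙ(u) = 1. Otherwise, with x₊ = max(x,0), set

$$1-\tilde G_n(u)=\min\Big\{\frac{\bar F_m(u)}\delta,\ \frac1{1+\delta\big(\hat A_{J(\bar F_m(u))}(u)\big)_+}\Big\}.\tag{9}$$

This is computable from the data. Indeed (J(1) − I)² ≤ (1 + log₂ m)² ≤ m, so (8) involves only counts Vⱼ(u) with j ≤ 4m, and these are observed whenever F̄ₘ(u) > 0.

**Theorem 3.** *There is a constant C = C(d,s,δ,Λ) such that, for every chain in 𝒫(s,Λ), every measurable f, and all n ≥ 1, p ∈ [1/n, 1] and t ≥ 1,*

$$\mathbb P_\nu\big(\|\tilde G_n-G\|_{(p)}>t\,r_n(p)\big)\le Ct^{-1/2}.$$

*In particular,* $\sup_u|\tilde G_n(u)-G(u)|=O_{\mathbb P}(n^{-1/2}\vee n^{-2s/(2s+d)})$.

### 4.2 A matching lower bound

**Theorem 4.** *Let φ ≡ 1 on S and Λ ≥ 2. Suppose that, for some u₀, we have f ≤ u₀ on S, and both {f > u₀} and {f ≤ u₀} ∖ S have positive Lebesgue measure. Then there is c = c(d,s,δ) > 0 such that, for all n ≥ 1 and p ∈ [1/n, 1],*

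$$\inf_{\check G}\ \sup_{\mathcal P(s,\Lambda)}\mathbb P_\nu\big(\|\check G-G\|_{(p)}\ge c\,r_n(p)\big)\ge\frac14.$$

*The infimum is over all estimators based on X₀, …, Xₙ, possibly randomized. The bound also holds over the subclass of uniformly ergodic chains for which π(x,y) does not depend on x on S².*

The condition on f holds for a coordinate and for the Euclidean norm. By the last sentence of the theorem, joint smoothness of π on S² would not improve the rate.

**Remark 3** (The cost of hidden cycles). The first term of rₙ(p) dominates exactly when $p\le n^{-(d-2s)/(3d+4s)}$. Thus, for s ≥ d/2, the rate of the true cycles is attained at all levels. For s < d/2, in the setting of Theorem 4, it is attainable only for p of at most this order. The estimator needs neither p nor Λ. It does use s, and we do not address adaptation to s.

### 4.3 The Hill estimator without subsampling

Write $u_t=\inf\{u:\bar G(u)\le t\}$. Let $H_{n,k}=k^{-1}\sum_{i\le k}\log(\zeta_{(i)}/\zeta_{(k+1)})$, where $\zeta_{(i)}$ is the i-th largest of $\zeta_1,\dots,\zeta_{l_n-1}$. Let $\hat H_{n,k}$ be its counterpart for the approximate cycles.

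**Proposition 5.** *Assume A and B, and let Ḡ be regularly varying with index −a < 0. Let k → ∞, with k/n → 0 and $k^{3/2}e_n/n\to0$. Assume the negligible-bias condition*

$$\log(u_{xk/n}/u_{k/n})=-a^{-1}\log x+o(k^{-1/2}),\quad\text{locally uniformly in }x>0.\tag{10}$$

*Then $\sqrt k(\hat H_{n,k}-H_{n,k})\to0$ in probability.*

Any limit law for $\sqrt k(H_{n,k}-1/a)$ thus carries over to the approximate cycles of the whole path. The condition on eₙ is automatic when $k=o(n^{2/3})$. By comparison, Proposition 5 of [3] requires $\mathcal R_n^{1/2}n\log n=o(k)$ for consistency, and uses a subsample for asymptotic normality.

## 5 Technical proofs

For a function ψ on a finite set 𝒰 ⊂ ℝ, let ‖ψ‖ᵥ be the sum of max|ψ| and the total variation of ψ. This norm is submultiplicative, and ‖ψ‖ᵥ ≤ 2 max ψ when ψ is monotone and nonnegative. For independent random functions Fᵢ on 𝒰,

$$\mathbb E\max_{\mathcal U}\Big|\sum_i(F_i-\mathbb EF_i)\Big|\le C\Big(\sum_i\mathbb E\|F_i\|_v^2\Big)^{1/2},\tag{11}$$

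with C universal. This is the standard inequality for monotone processes [11]. Indeed, by Jordan's decomposition one may take the Fᵢ nondecreasing with |Fᵢ| ≤ bᵢ. For u > u′,

$$\sum_i(F_i(u)-F_i(u'))^2\le2\sum_ib_i(F_i(u)-F_i(u')).$$

Hence C/ε² Euclidean balls of radius ε|b| cover the vectors (Fᵢ(u))ᵢ. Symmetrization and Dudley's entropy bound give (11).

All processes below are right-continuous in u. Bounds that are uniform over finite sets 𝒰 therefore extend to the intervals of levels we consider, by monotone convergence.

### 5.1 Proof of Proposition 1

A visit to S is followed by a cut with conditional probability δ. So δhᵤ(y) is the mean number of cuts before the first exceedance of u. The k-th cut precedes this exceedance if and only if ζ₀, …, ζₖ₋₁ ≤ u. Therefore

$$\delta h_u(y)=(1-\bar G_y(u))\sum_{k\ge1}G(u)^{k-1}.$$

Since $\int\bar G_y\,\Phi(dy)=\bar G$, both identities in (4) follow.

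The first segment of a cycle has law Ψ, so Ψ(M > u) ≤ Ḡ(u). Then F̄ ≤ κḠ by (2). Conversely, a cycle exceeding u contains a segment exceeding u. A cycle has 1/δ visits to S on average, hence at most 1/δ segments on average. The law of large numbers yields Ḡ ≤ F̄/δ. ∎

### 5.2 Proof of Theorem 2

Fix η > 0. We have $|\hat\beta_j-\beta_j|\le\min(1,\Lambda\delta^{-1}\sup_{S^2}|\hat\pi_n-\pi|)$. By B and Markov's inequality, there are constants β ∈ (0,1) and C₀ such that the event

$$\Omega_n=\{\min(\beta_j,\hat\beta_j)\ge\beta\text{ and }|\hat\beta_j-\beta_j|\le C_0e_n\text{ whenever }\sigma_j\le n\}$$

has probability at least 1 − η. Call boundary j *sure* if Uⱼ ≤ β, and *doubtful* if |Uⱼ − βⱼ| ≤ C₀eₙ. On Ωₙ, both procedures cut at all sure boundaries, and they differ only at doubtful ones.

For a set of cuts, count the blocks of the observed path that contain an exceedance of u at a time in [σ₁, n]. For the true cuts, this count lies between Nₙ(u) and Nₙ(u) + 2. The analogous statement holds for the approximate cuts.

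Pass from one set of cuts to the other by changing one boundary at a time. A change at j alters the count by at most one. It does so only if there are exceedances on both sides of j with no sure boundary between them. Thus, on Ωₙ,

$$|\hat N_n(u)-N_n(u)|\le2+T_n(u).\tag{12}$$

Here Tₙ(u) counts the triples 1 ≤ i < j ≤ k ≤ n such that Mᵢ > u, Mₖ > u, boundary j is doubtful, and none of the boundaries i + 1, …, k is sure.

By (2) and (5), ℙ(Mᵢ > u, Mₖ > u) ≤ κ²Ḡ(u)². Conditioning on X, we obtain

$$\mathbb ET_n(u)\le n\kappa^2\bar G(u)^2\cdot2C_0e_n\sum_{b\ge1}b(1-\beta)^{b-1}\le Cne_n\bar G(u)^2.\tag{13}$$

As Tₙ is nonincreasing in u, this proves (6).

For D equal to l̂ₙ − 1 or to δLₙ, write

$$\hat N_n-D\bar G=(\hat N_n-N_n)+\big(N_n-(l_n-1)\bar G\big)+(l_n-1-D)\bar G.$$

The norm of the middle term is at most $\max_{l\le n}\|\sum_{j\le l}(\mathbb I\{\zeta_j>\cdot\}-\bar G)\|_{(p)}$. This is $O_{\mathbb P}(\sqrt{np})$ by (11) and Doob's submartingale inequality.

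On Ωₙ, |l̂ₙ − lₙ| is at most the number of doubtful boundaries j ≤ n, which is $O_{\mathbb P}(ne_n)$. The sequence lₙ − δLₙ is a martingale with bounded increments, so it is $O_{\mathbb P}(\sqrt n)$. Finally $n/D=O_{\mathbb P}(1)$ in both cases. For l̂ₙ, this holds because on Ωₙ it is at least the number of sure boundaries among the first lₙ. Dividing by D gives (7). ∎

### 5.3 Proof of Theorem 3

In this subsection, constants depend only on (d, s, δ, Λ). We first extend (11) to the sums in (8).

**Lemma 6.** *Let (Wⱼ) be stationary, 𝒰 finite and l ≥ 0. Let D be a random function on S, independent of (Wⱼ), with $\sup_y\mathbb ED(y)^2\le\varsigma^2$. Given a function ψ(u,w), put a(w) = ‖ψ(·,w)‖ᵥ, a₁ = Ψ(a) and $a_2=\Psi(a^2)^{1/2}$. Consider*

$$\mathcal E=\mathbb E\max_{\mathcal U}\Big|\frac1m\sum_{j=1}^m\big(D(Z_j)F_j-\mathbb E[D(Z_j)F_j\mid D]\big)\Big|.$$

*(i) If $F_j=\psi(\cdot,W_{j+l})$, then $\mathcal E\le C\varsigma(l+1)^{3/2}m^{-1/2}a_2$.*

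*(ii) If $F_j=\psi(\cdot,W_{j+l})V_{j+l+1}$, and Ḡ > q/2 on 𝒰 for some q ∈ (0,1], then*

$$\mathcal E\le C\varsigma(l+1)^{3/2}m^{-1/2}(a_2q^{-1}+a_1q^{-3/2}).$$

*Proof.* We begin with (ii). Put $V_j^*=V_j(\max\mathcal U)$. By (4), $\mathbb E_yV(\max\mathcal U)\le2/(\delta q)$ for all y ∈ S. Applying Markov's inequality afresh after every ⌈4/(δq)⌉ visits to S gives

$$\mathbb P(V^*_{j+1}>x\mid W_i,\ i\le j)\le Ce^{-cqx}.\tag{14}$$

Write K = (δ/2)Ψ + (1 − δ/2)K′, so that K′ ≤ 2κΨ. Generate $(W_j)_{j\in\mathbb Z}$ from i.i.d. innovations, each containing a coin with success probability δ/2. On success, Wⱼ is drawn afresh from Ψ. Otherwise it is drawn from K′(Wⱼ₋₁,·), by rejection sampling from Ψ. Conditionally on all the coins, every transition is bounded by 2κΨ.

Let Bⱼ ≥ 0 be the distance from j back to the last success, and put $R_j=B_j+l+1+V^*_{j+l+1}$. For b = 1, 2, 4, …, let

$$F_j^b=F_j\,\mathbb I\{b/2<R_j\le b\}.$$

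Each segment without an exceedance adds at least one to the count of visits. Hence, given D, the variable $D(Z_j)F_j^b$ depends only on the innovations with indices in [j − b, j + b].

Group the indices into consecutive blocks of length 2b. Given D, the even blocks are independent, and so are the odd ones. Apply (11) to each family, then Jensen's inequality and 𝔼|D(y)D(y′)| ≤ ς². The contribution of the $F_j^b$ to 𝓔 is at most

$$C\varsigma m^{-1/2}\Big(\sum_{j=0}^{2b}\mathbb E\big[\|F^b_0\|_v\|F^b_j\|_v\big]\Big)^{1/2}.\tag{15}$$

The j-th expectation here is at most $4b^2\,\mathbb E[a(W_l)a(W_{j+l})\mathbb I\{R_j>b/2\}]$. If Rⱼ > b/2, then Bⱼ + l + 1 > b/4 or $V^*_{j+l+1}>b/4$. For the first event we condition on the coins, and for the second we use (14). With ℓ = (l + 1)/q, the j-th expectation is then at most $Cb^2a_2^2e^{-cb/\ell}$ for j = 0, and at most $Cb^2a_1^2e^{-cb/\ell}$ for j ≥ 1. Summing (15) over dyadic b gives

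$$\mathcal E\le C\varsigma m^{-1/2}\sum_bb\,(a_2+\sqrt b\,a_1)e^{-cb/(2\ell)}\le C\varsigma m^{-1/2}(\ell a_2+\ell^{3/2}a_1).$$

This proves (ii).

For (i), repeat the argument with Rⱼ = Bⱼ + l + 1 and ℓ = l + 1. The factor b² is then absent, and a₁ ≤ a₂. ∎

**Step 1: reduction.** Until Step 5, m ≥ 64 is deterministic and G̃ denotes (9) computed from W₁, …, W₅ₘ. We shall prove that

$$\mathbb E\|\tilde G-G\|_{(p)}\le Cr_m(p),\qquad0<p\le1.\tag{16}$$

By (2), the law of W₁ and each K(w,·) are at most κ/δ times the stationary law. At the cost of a factor (κ/δ)³, we may therefore assume that the three stretches j ≤ m, m < j ≤ 2m and j > 2m are independent and stationary.

We have $\|g\|_{C^s}\le\Lambda/\delta$, and g ≥ δφ. By (3), the variance of an average of m terms χ(Zⱼ) is at most CΦ(χ²)/m. Consequently, for y ∈ S and J ≥ I,

$$\mathbb E(\hat g-g)^2(y)\le Cm^{-2s/(2s+d)},\qquad\mathbb E\hat w_J(y)^2\le C2^{dJ}/m.\tag{17}$$

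Note that $2^{dI}/m\le2^d$. In Steps 2 and 3, fix q ∈ (0,1], J ≥ I and a finite subset 𝒰 of $\mathcal U_q=\{u:q/2<\bar G(u)\le q\}$.

**Step 2: fluctuations of the averages.** Put $\Delta_l(u,\cdot)=Q^lh_u-Q^{l+1}h_u$ and $\bar h=\int h_ug$. Thus $\Delta_l(u,y)$ is the mean of $V_{j+l}(u)-V_{j+l+1}(u)$ given Zⱼ = y. Replacing each average in (8) by its mean given the weights produces

$$A_J^\circ=\bar h+\int\hat w_I(h_u-\bar h)g+\sum_{l\ge0}\int(\hat w_{J_l}-\hat w_I)\Delta_l\,g.$$

Let ξ(u,w) indicate that the segment w exceeds u. Let v(u,w) count the visits to S in w before its first exceedance, or all its visits if there is none. Then

$$V_j=v(\cdot,W_j)+(1-\xi(\cdot,W_j))V_{j+1},\qquad V_j-V_{j+1}=v(\cdot,W_j)-\xi(\cdot,W_j)V_{j+1}.$$

For ψ = v and ψ = 1 − ξ we have a₂ ≤ C. For ψ = ξ, (5) gives a₁ ≤ 2q and a₂ ≤ 2√q. Lemma 6 therefore bounds 𝓔 by

- $C\varsigma q^{-3/2}m^{-1/2}$ when $F_j=V_j$;
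- $C\varsigma(l+1)^{3/2}(mq)^{-1/2}$ when $F_j=V_{j+l}-V_{j+l+1}$.

The error in the first term of (8) is

$$(\langle V_j\rangle-\bar h)\big(1-\langle\hat w_I(Z_j)\rangle\big)-\bar h\Big(\langle\hat w_I(Z_j)\rangle-\int\hat w_Ig\Big).$$

Given the third stretch, $|1-\langle\hat w_I(Z_j)\rangle|$ has bounded mean by (17). Also h̄ ≤ C/q, and Lemma 6(i) with ψ = 1 controls the last bracket. So the first two terms of (8) contribute at most $Cq^{-3/2}m^{-1/2}$.

For the term of lag l < (J − I)², (17) allows $\varsigma^2=C2^{d(J-\lfloor\sqrt l\rfloor)}/m$. Since $\sum_l(l+1)^{3/2}2^{-d\lfloor\sqrt l\rfloor/2}<\infty$, we conclude that

$$\mathbb E\max_{\mathcal U}|\hat A_J-A_J^\circ|\le C\Big(\frac1{q^{3/2}\sqrt m}+\frac{2^{dJ/2}}{m\sqrt q}\Big).\tag{18}$$

**Step 3: error of the weights.** Let $\Gamma(y)=1+\bar G_y(\min\mathcal U)/q$. Since $\int\bar G_y(\min\mathcal U)\,\Phi(dy)\le q$ and φ ≥ 1/Λ,

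$$\int_S\Gamma\le C,\qquad\int_S\Gamma^2\le C/q.$$

By (4), the large constant part 1/(δḠ) of hᵤ cancels in $\Delta_l$. We have ‖1/Ḡ‖ᵥ ≤ 4/q and $\|\bar G_y\|_v\le2\bar G_y(\min\mathcal U)$. Using (3) for l ≥ 1, and Q ≤ κΦ for l = 0, we get

$$\|\Delta_l(\cdot,y)\|_v\le C\rho^l\,\Gamma(y).\tag{19}$$

Moreover $\sum_l\Delta_l=h_u-\bar h$ and $A=\bar h+\int w(h_u-\bar h)g$. Hence

$$A_J^\circ-A=\sum_{l\ge0}\int(\hat w_{J_l}-w)\Delta_l\,g.$$

Insert the identity

$$\hat w_{J_l}-w=-\frac{\phi(g-\hat g)^2}{g\hat g^2}+\frac{\phi(g-P_{J_l}g)}{\hat g^2}-\frac{\phi(\hat g_{J_l}-P_{J_l}g)}{\hat g^2}.$$

Here φ and g are bounded, and ĝ ≥ δ/Λ. By (17) and (19), the first part contributes at most $C\rho^lm^{-2s/(2s+d)}$ to the expected maximum. The second contributes at most $C\rho^l2^{s\sqrt l}2^{-sJ}$.

Given ĝ, the third part produces, up to sign, the centered average over m < j ≤ 2m of

$$\psi(u,W_j)=\int P_{J_l}(y,Z_j)\,\frac{\phi(y)g(y)}{\hat g(y)^2}\,\Delta_l(u,y)\,dy.$$

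Its norm ‖·‖ᵥ is at most $C\rho^l$ times the mean of Γ over the dyadic cube containing Zⱼ. Jensen's inequality gives $a_2\le C\rho^lq^{-1/2}$. By Lemma 6(i), with D = 1 and lag zero, this part contributes at most $C\rho^l(mq)^{-1/2}$.

Summing over l and adding (18), we obtain

$$\mathbb E\sup_{\mathcal U_q}|\hat A_J-A|\le C\Big(\frac1{q^{3/2}\sqrt m}+\frac{2^{dJ/2}}{m\sqrt q}+2^{-sJ}+m^{-2s/(2s+d)}\Big).\tag{20}$$

When |J − J(q)| is bounded by a constant, the right side is at most $Cq^{-2}r_m(q)$.

**Step 4: inversion.** Put ε(u) = |F̄ₘ(u) − F̄(u)|. Lemma 6(i) with ψ = ξ gives $\mathbb E\|\varepsilon\|_{(p)}\le C\sqrt{p/m}$.

Consider a level u with Ḡ(u) ≤ p. By (5) and (9), we always have |G̃ − G| ≤ (F̄ + ε)/δ. If F̄(u) ≤ 2ε(u) or Ḡ(u) ≤ 1/m, the error is therefore at most

$$C\varepsilon(u)+C\min(p,1/m)\le C\varepsilon(u)+C\sqrt{p/m}.$$

Otherwise u ∈ 𝒰_q for some $q=2^{-i}p\ge1/m$, and δq/4 ≤ F̄ₘ(u) ≤ 2κq. Then J = J(F̄ₘ(u)) is within a constant of J(q).

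Let x be the right side of (9) with F̄ₘ/δ replaced by F̄/δ. This replacement changes it by at most ε/δ, and x ≤ CḠ. Furthermore,

$$1/x=\max(1+\delta\hat A_J,\ 1,\ \delta/\bar F),\qquad1/\bar G=1+\delta A\ge\max(1,\ \delta/\bar F).$$

It follows that

$$|x-\bar G|=x\bar G\,|1/x-1/\bar G|\le Cq^2|\hat A_J-A|.$$

Apply (20) to the boundedly many possible values of J for each q, and sum over q. Since $\sum_{i\ge0}r_m(2^{-i}p)\le Cr_m(p)$, this proves (16).

**Step 5: the random number of segments.** The error is at most 1 and rₙ(p) ≥ 1/n, so we may assume t ≤ n. By enlarging C, we may then assume n ≥ 64².

Let m₀ be the least power of 2 with m₀ ≥ n/√t. Then m₀ ≥ 64. The geometric bound on the number of visits in a segment gives $\mathbb E_y\sigma_1\le\Lambda/\delta$ for y ∈ S, and hence $\mathbb E_\nu\sigma_j\le Cj$. So

$$\mathbb P(\sigma_{5m_0+1}>n)\le Ct^{-1/2}.$$

Outside this event, the selected m is at least m₀. By (16), Markov's inequality and a union bound over dyadic m ≥ m₀, the remaining probability is at most

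$$C\sum_{i\ge0}\frac{r_{2^im_0}(p)}{t\,r_n(p)}\le C\,\frac{r_{n/\sqrt t}(p)}{t\,r_n(p)}\le Ct^{-1/2}.$$

The last inequality holds because both exponents of n in rₙ(p) lie in (−1,0). ∎

### 5.4 Proof of Theorem 4

**A family of chains.** Choose sets S₁ ⊂ {f > u₀} and S₀ ⊂ {f ≤ u₀} ∖ S of finite positive measure, and put γ = (1 − δ)/2. Take a density g on S with $\|g-1\|_{C^s}\le\gamma$, and a function b: S → [0,1]. From x ∈ S, the next state is drawn

- from g, with probability 1 − γ;
- uniformly on S₁, with probability γb(x);
- uniformly on S₀, with the remaining probability.

The initial state, and the successor of any state outside S, are drawn from g. On S² we have π(x,y) = (1 − γ)g(y) ≥ δ, and τ_S ≤ 2. The chain belongs to the stated subclass.

Its path up to time n can be simulated, without knowing g or b, from n + 1 i.i.d. pairs (Z,ξ) with Z ∼ g and ℙ(ξ = 1 | Z) = b(Z) = 1 − ℙ(ξ = 0 | Z). It suffices to consider estimators based on these pairs.

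With θ = ∫bg, a geometric waiting time gives $h_{u_0}(y)=1+(1-\gamma b(y))/(\gamma\theta)$. By (4),

$$\frac1{\bar G(u_0)}=1+\delta+\frac\delta{\gamma\theta}-\frac\delta\theta\int_Sb.\tag{21}$$

Set θ₀ = δp/8. All models below have θ ∈ [θ₀, 2θ₀], and ∫b ≤ 2θ because g ≥ 1/2. Hence cp ≤ Ḡ(u₀) ≤ p. A gap Δ in (21) thus produces a gap of at least cp²Δ in G(u₀).

We use Le Cam's bound. Suppose that G(u₀) is constant on each of two families, and that mixtures over these families are within total variation distance 1/2. Then any estimator errs by at least half the gap, with probability at least 1/4, for some member of one family.

**The first term.** Take g ≡ 1, and either b ≡ θ₀ or $b\equiv\theta_0(1+c_0/\sqrt{np})$, with c₀ small. The Kullback–Leibler divergence between the two samples is at most Cc₀². The gap in (21) is at least $c/(p\sqrt{np})$. This gives the lower bound $c\sqrt{p/n}$.

**The second term.** We may now assume that the second term of rₙ(p) is the larger one. Put $k=\lceil(n^2p)^{1/(2s+d)}\rceil^d$. The assumption implies k ≥ n/p² ≥ n.

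Fix a smooth nonzero function ψ, compactly supported in the open unit cube, odd about its center, with |ψ| ≤ 1/4. Divide S into k equal cubes and let ψᵢ be the rescaled copy of ψ on cube i. For ω ∈ {−1,1}ᵏ and $\epsilon=c_0k^{-s/d}$, define two families by

$$g=1\pm\epsilon\sum_i\omega_i\psi_i,\qquad bg=\theta_0\Big(1+\sum_i\omega_i\psi_i\Big).$$

They are admissible for small c₀, and θ = θ₀ in both. By oddness, $\theta_0^{-1}\int b=\int(1+\psi)/(1\pm\epsilon\psi)$, which does not depend on ω. The gap in (21) is

$$2\delta\epsilon\int\frac{\psi^2}{1-\epsilon^2\psi^2}\ge c\epsilon.$$

The gap in G(u₀) is therefore at least $cp^2(n^2p)^{-s/(2s+d)}$, as required.

It remains to compare the two mixtures obtained from uniformly random ω. First take a Poisson number of pairs with mean N = 16n, so that the cubes are independent. Let P₀ be the law of a pair when g ≡ 1 and b ≡ θ₀. On cube i, a pair has P₀-density 1 + ωᵢ(v₁ ± v₂), where

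$$v_1=\psi_i(Z)\frac{\xi-\theta_0}{1-\theta_0},\qquad v_2=\epsilon\,\psi_i(Z)\frac{1-\xi}{1-\theta_0}.$$

Both functions have P₀-mean zero, and |v₁ ± v₂| ≤ 1/2. Put

$$x=2NP_0(v_1^2)\le Cnp/k,\qquad y=2NP_0(v_2^2)\le Cn\epsilon^2/k,\qquad z=4NP_0(v_1v_2).$$

Then z² ≤ 4xy. Since k ≥ n, the numbers x, y and N/k are bounded.

Let T be the number of pairs in the cube. The two mixture likelihoods on the cube are

$$L_\pm=\frac12\sum_{\omega_i=\pm1}\prod\big(1+\omega_i(v_1\pm v_2)\big),$$

with the product taken over these T pairs. In particular $L_-\ge2^{-T}$. By the exponential formula for Poisson processes, the χ² divergence on one cube is at most

$$\begin{aligned}\mathbb E_0\big[2^T(L_+-L_-)^2\big]&=e^{N/k}\big[\cosh(x+y+z)+\cosh(x+y-z)-2\cosh(x-y)\big]\\&=e^{N/k}\big[2\cosh(x+y)(\cosh z-1)+4\sinh x\sinh y\big]\le Cxy.\end{aligned}$$

Over all k cubes, the divergence is at most

$$\exp(Cn^2p\,\epsilon^2/k)-1\le\exp(Cc_0^2)-1,$$

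because $k^{1+2s/d}\ge n^2p$. By Chebyshev's inequality, the Poisson sample has fewer than n + 1 pairs with probability below 0.08. For small c₀, the mixtures of n + 1 pairs are therefore within total variation distance 1/2. ∎

### 5.5 Proof of Proposition 5

The events asserted below have probability tending to one. Write $\zeta_j=u_{\omega_j}$ with ωⱼ i.i.d. uniform, and put $u^*=u_{8\alpha k/n}$. We have lₙ − 1 ≥ n/(2α), and $\bar G(u_t)\sim t$ as t → 0. Hence $N_n(u^*)\ge3k$. By (6),

$$\sup_{u\ge u^*}|\hat N_n-N_n|=O_{\mathbb P}(1+k^2e_n/n)=o_{\mathbb P}(\sqrt k).$$

So there are deterministic integers Dₙ, with log²k ≤ Dₙ = o(√k), that bound this supremum.

**The sums.** We have

$$\sum_{i\le k}\log(\zeta_{(i)}/u^*)=\int_{u^*}^\infty\min(N_n(u),k)\,\frac{du}u,$$

and likewise for the approximate cycles. Both counts vanish above $M^*=\max_{1\le j\le n}M_j$. By (12), on the event Ωₙ of §5.2 the two sums differ by at most

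$$2\log(M^*/u^*)+\int_{u^*}^\infty T_n(u)\,\frac{du}u.$$

For every x > 0, (2) and (5) give $\mathbb P(M^*>u_{x/n})\le\kappa x$. Potter's bounds [5] then show that the first term is $O_{\mathbb P}(\log k)$. Karamata's theorem [5] gives $\int_{u^*}^\infty\bar G(u)^2du/u\sim\bar G(u^*)^2/(2a)$. So, by (13), the second term is $O_{\mathbb P}(k^2e_n/n)$. Both terms are $o_{\mathbb P}(\sqrt k)$, and ℙ(Ωₙ) can be made arbitrarily close to one.

**The thresholds.** Both $\zeta_{(k+1)}$ and $\hat\zeta_{(k+1)}$ lie between $\zeta_{(k+1+D_n)}$ and $\zeta_{(k+1-D_n)}$. The two corresponding uniform order statistics belong to [k/(2n), 8αk/n].

Cover this range by O(k) consecutive intervals of length 8αDₙ/n. By Chernoff's inequality and a union bound, each interval contains more than 2Dₙ + 1 of the first ⌈n/(2α)⌉ uniforms. The two order statistics are thus at most two interval lengths apart, and their ratio is 1 + O(Dₙ/k). Condition (10) now gives

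$$\log\hat\zeta_{(k+1)}-\log\zeta_{(k+1)}=o_{\mathbb P}(k^{-1/2}).$$

Together with the bound on the sums, this proves the proposition. ∎
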